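# Secant Hamiltonian methods for min-max optimization on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Mishra, Jawanpuria, Kumar and Gao solve Riemannian min-max problems by descending the Hamiltonian, which is half the squared gradient norm. Under a Polyak–Łojasiewicz (PL) condition their method takes $O((\kappa^2+N)\log(1/\varepsilon))$ iterations, where $\kappa$ is a condition number and $N$ is the Lipschitz constant of the Hessian in natural units. The known bounds for Gauss–Newton methods are also linear in $N$. We lower the exponent of $N$ to $3/4$ for objectives with a uniformly invertible Hessian, assuming no convexity or concavity. On flat manifolds our method visits $O(N^{3/4}+\log(1/\varepsilon))$ points and uses $O(N^{3/4}+\kappa N^{3/8}+\kappa\log(1/\varepsilon))$ Hessian-vector products. On manifolds of bounded geometry the exponents of $N$ are the same, with explicit curvature terms. We also prove that under the PL condition alone, every deterministic method needs $N^{1-o(1)}$ queries.

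## 1. Introduction

Let $f$ be a smooth function on a product $\mathcal M=\mathcal M_x\times\mathcal M_y$ of complete connected Riemannian manifolds. Our subject is the problem
$$\min_{x\in\mathcal M_x}\max_{y\in\mathcal M_y}f(x,y).\tag{1.1}$$
Hamiltonian methods look for a zero of $\mathcal H=\frac12\|\operatorname{grad}f\|^2$. Such a zero solves (1.1) whenever all stationary points of $f$ are saddle points.

The main theorem of Han et al. [9] concerns steepest descent on $\mathcal H$. It assumes that $f$, its gradient and its Hessian have Lipschitz constants $L_0,L_1,L_2$, and that $\mathcal H$ satisfies the PL condition
$$\|\operatorname{Hess}f(p)[\operatorname{grad}f(p)]\|\ge\mu\|\operatorname{grad}f(p)\|.\tag{1.2}$$
Each step then multiplies $\mathcal H$ by at most $1-\mu^2/(L_1^2+L_0L_2)$. For a starting point $p_0$, write
$$G=\|\operatorname{grad}f(p_0)\|,\qquad \kappa=L_1/\mu,\qquad N=L_2G/\mu^2 .$$
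Even with the most favorable value $L_0=G$, the resulting bound for reaching $\|\operatorname{grad}f\|\le\varepsilon$ is
$$O\big((\kappa^2+N)\log(G/\varepsilon)\big)\tag{1.3}$$
gradients and Hessian-vector products.

Exact linear algebra removes the term $\kappa^2$, but it leaves $N$. In Euclidean space, Gauss–Newton methods use $O(N+\log\log(1/\varepsilon))$ Jacobians, and for general nonlinear systems their dependence on $N$ cannot be improved [15, 21]. The equation $\operatorname{grad}f=0$ is special in having a potential, and we show how to exploit this.

### Contributions

Han et al. verify (1.2) for three problem classes, each time by bounding the singular values of the Hessian below by $\mu$. We take that bound as our hypothesis.

1. On flat manifolds, we reach accuracy $\varepsilon\le G/2$ with $O(N^{3/4}+\log(G/\varepsilon))$ gradients and
$$O\big(N^{3/4}+\kappa N^{3/8}+\kappa\log(G/\varepsilon)\big)\tag{1.4}$$
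Hessian-vector products (Corollary 4.3). With $X=\kappa^2+N$, this turns the $X\log(G/\varepsilon)$ of (1.3) into at most $X^{7/8}+X^{1/2}\log(G/\varepsilon)$. With full Hessians, $O(1+N^{3/4})$ evaluations reach the region of quadratic convergence. To our knowledge, this is the first bound for this nonmonotone class that is sublinear in $N$ and independent of $\kappa$.

2. Our main result, Theorem 4.2, extends these bounds to manifolds of bounded geometry, including all compact and all homogeneous manifolds. Unlike (1.3), the extension depends on curvature. The curvature terms vanish for the two classes of [9] that require no convexity-concavity (Proposition 4.4).

3. Some hypothesis beyond (1.2) is necessary. Under (1.2) alone, halving the gradient norm can take $N^{1-o(1)}$ queries for a deterministic method, even with derivatives of all orders (Theorem 5.1).

The idea is to replace the directional derivative in $\mathcal H=\max_w\{\mathrm Df[w]-\frac12\|w\|^2\}$ by a central difference with a *long* step. This difference has a Lipschitz Hessian, whereas the assumptions control only the first two derivatives of $\mathcal H$. Quadratic models can therefore be trusted over longer distances.

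### Organization

Section 2 gives the assumptions and discusses earlier work. Section 3 develops the method in one tangent space, and Section 4 applies it on manifolds. Section 5 proves the lower bound, and Section 6 concludes. Appendix A contains a lemma on Krylov subspaces.

## 2. Preliminaries

### 2.1. Riemannian geometry and optimization

**Assumption 1.** On $\mathcal M$, $\|\operatorname{Hess}f\|\le L_1$, and the covariant derivative of $\operatorname{Hess}f$ has norm at most $L_2$.

**Assumption 2.** $\sigma_{\min}(\operatorname{Hess}f(p))\ge\mu>0$ whenever $\|\operatorname{grad}f(p)\|\le2G$.

**Assumption 3.** There is $K\ge0$ with the following property. For each $p$ we are given a smooth local diffeomorphism $R_p$ from $\{\xi\in T_p\mathcal M:K\|\xi\|^2<1\}$ to $\mathcal M$, with $R_p(0)=p$ and $\mathrm DR_p(0)=\mathrm{id}$. The Christoffel symbols of the pulled-back metric, viewed as bilinear maps $\Gamma_\xi$ on $T_p\mathcal M$, satisfy
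$$\Gamma_0=0,\qquad\|\Gamma_\xi-\Gamma_{\xi'}\|\le K\|\xi-\xi'\|.$$

On a flat manifold, $R_p=\operatorname{Exp}_p$ satisfies Assumption 3 with $K=0$. On compact or homogeneous manifolds and their products, it does so with a finite $K$. Indeed, in normal coordinates the symbols vanish at the origin and have uniformly bounded derivatives on a ball of fixed radius. This covers spheres, Stiefel manifolds and positive definite matrices with the affine-invariant metric.

**Notation.** The symbols $\nabla$ and $\nabla^2$ denote Euclidean derivatives, and $\sigma_{\min}$ is the least singular value. Constants in $O(\cdot)$ are absolute. We count gradients and Hessian-vector products of $f$. Operations that do not involve $f$, such as evaluating $R_p$ and its derivatives, are not counted.

### 2.2. Min-max optimization

**In Euclidean space.** The Euclidean form of (1.3) is due to Abernethy, Lai and Wibisono [1]. Nesterov [15] obtained the Gauss–Newton bound quoted above for nondegenerate systems. Yudin and Gasnikov [21] prove it under the PL condition. They also give an $\Omega(N)$ lower bound for Gauss–Newton-type methods, using one equation in many unknowns.

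The closest work on our function class is by Su, Zhang and Zhao [19, 20]. For uniformly nondegenerate functions on $\mathbb R^d$, they use merit functions to obtain dimension-free linear convergence from gradients alone. Their bounds depend on the spectrum of the Hessian and do not involve $L_2$, so they are preferable when $N$ is very large compared with $\kappa$. For monotone problems, second-order methods with sublinear dependence on $L_2$ have long been known [12]. Finite differences of the gradient are used to approximate $\nabla\mathcal H$ in [11], and they appear in the same role in [18].

**On Riemannian manifolds.** For geodesically strongly convex-concave objectives, Cai et al. [2] give a curvature-independent bound $O(\kappa^2\log(1/\varepsilon))$. Roux, Martínez-Rubio and Pokutta [17] need only $\widetilde O(\kappa)$ gradients on Hadamard manifolds. These results rely on monotonicity, and we claim no gain over them in that setting.

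**Borrowed tools.** The use of a Lipschitz Hessian to lengthen steps comes from cubic regularization [16]. Our penalty resembles the exact augmented Lagrangian of [5], and our subproblem is the Krylov trust-region problem of [7]. Proposition 3.2 adapts the path-lifting argument of Hadamard [8] and John [10]. Running a Euclidean routine on pullbacks follows [4], and the last step of the lower bound is the zero-chain argument of [3].

## 3. The secant Hamiltonian method

In this section $\phi$ is a smooth function on the Euclidean ball $\mathcal U=\{\|z\|<220\}$. We choose units so that
$$\|\nabla\phi(0)\|\le1,\qquad\|\nabla^2\phi\|\le L,\qquad\nabla^2\phi\text{ is }M\text{-Lipschitz},\qquad1\le M\le L^3,\tag{3.1}$$
$$\sigma_{\min}(\nabla^2\phi(z))\ge1\quad\text{whenever }\|\nabla\phi(z)\|<6.\tag{3.2}$$
The goal is a point with $\|\nabla\phi\|\le1/2$. Set
$$\eta=\frac1{4\min\{L,\sqrt M\}},\qquad\Delta=\frac1{50}\sqrt{\frac\eta M},\qquad k=\lceil2L\sqrt\Delta\,\rceil .$$
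Since $\eta\le1/4$, $M\eta\ge1/4$ and $M\eta^3\le1/64$, we have
$$\frac{M\Delta^2}\eta=\frac1{2500},\qquad\Delta\le\frac1{100},\qquad\frac\Delta\eta\le\frac1{25},\qquad M\eta\Delta\le\frac1{400}.\tag{3.3}$$

For $\|z\|\le201$ and $\|w\|\le4$, put $z_\pm=z\pm\eta w$ and define the *secant Hamiltonian*
$$E(z,w)=\frac{\phi(z_+)-\phi(z_-)}{2\eta}-\frac12\|w\|^2 .$$
Its partial gradients are
$$r=\nabla_zE=\frac{\nabla\phi(z_+)-\nabla\phi(z_-)}{2\eta},\qquad c=\nabla_wE=\frac{\nabla\phi(z_+)+\nabla\phi(z_-)}2-w .$$
We also use the symmetric operators
$$S=\frac{\nabla^2\phi(z_+)+\nabla^2\phi(z_-)}2,\qquad W=\frac{\nabla^2\phi(z_+)-\nabla^2\phi(z_-)}{2\eta},\qquad B=W+4S^2 .$$
Thus $\mathrm D_zr=W$, $\mathrm D_wr=\mathrm D_zc=S$ and $\mathrm D_wc=\eta^2W-I$.

> **Algorithm 1 (secant Hamiltonian method).** Start at $(z,w)=(0,0)$. While $\|\nabla\phi(z)\|>1/2$, take one of the following steps.
>
> - *Direction step.* If $\|c\|^2>\Delta/1000$, replace $w$ by $w+c$.
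> - *Position step.* Otherwise replace $z$ by $z+d$, where $d$ minimizes
> $$q(d)=\langle r,d\rangle+\tfrac12\langle d,Bd\rangle$$
> over $d\in\operatorname{span}\{r,Br,\dots,B^kr\}$ with $\|d\|\le\Delta$.
>
> Return $z$.

An iteration uses at most three gradients and $4(k+1)$ Hessian-vector products. Function values enter only the analysis.

### 3.1. Convergence analysis

We measure progress by
$$P(z,w)=E(z,w)+\|c(z,w)\|^2.$$

**Proposition 3.1 (Merit function).** For $\|z\|\le201$ and $\|w\|\le4$,
$$\|\nabla\phi(z)-c\|\le\tfrac54\|w\|,\qquad P\ge\|c+w/2\|^2+\tfrac18\|w\|^2.\tag{3.4}$$
If also $P\le1$, then $\|w+c\|\le4$ and $P(z,w+c)\le P(z,w)-\frac5{16}\|c\|^2$.

*Proof.* The choice of $\eta$ gives
$$\|\eta^2W\|\le\min\{\eta L,\eta^2M\|w\|\}\le\tfrac14.\tag{3.5}$$
So the eigenvalues of $\nabla_w^2E$ lie in $[-5/4,-3/4]$. The first inequality in (3.4) follows from $c(z,0)=\nabla\phi(z)$. Strong concavity gives
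$$0=E(z,0)\le E(z,w)-\langle c,w\rangle-\tfrac38\|w\|^2,$$
which yields the second.

If $P\le1$, then $\|w+c\|\le\|c+w/2\|+\|w\|/2\le1+\sqrt2$. By (3.5),
$$\|c(z,w+c)\|\le\tfrac14\|c\|,\qquad E(z,w+c)\le E(z,w)+\tfrac58\|c\|^2 .$$
Together these give the stated decrease. ∎

The next statement is the only place where (3.2) is used.

**Proposition 3.2 (Secant inequality).** If $\|z\|\le201$, $\|\nabla\phi(z)\|\le4$ and $\|w\|\le4$, then $\|r(z,w)\|\ge\|w\|$.

*Proof.* Suppose $\|r\|<\|w\|$. Let $z_t=z+t\eta w$ and $\psi(t)=\nabla\phi(z_t)$ for $|t|\le1$.

We first show that $\|\psi(t)\|<6$. If $\eta=1/(4L)$, then $\|\psi(t)-\psi(0)\|\le1$. Otherwise $\eta=1/(4\sqrt M)$, and
$$\|\psi(t)-\psi(0)-t\psi'(0)\|\le\tfrac12M\eta^2\|w\|^2\le\tfrac12 .$$
Taking $t=\pm1$ gives $\|\psi'(0)\|\le\eta\|r\|+\frac12<\frac32$. Hence $\|\psi(t)-\psi(0)\|<2$.

For $\|y\|<6$, consider
$$\dot\zeta=\nabla^2\phi(\zeta)^{-1}(y-\psi(-1)),\qquad\zeta(0)=z_{-1}.$$
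Along the solution, $\nabla\phi(\zeta)$ traverses the segment from $\psi(-1)$ to $y$. By (3.2) the speed is less than $12$. The solution therefore stays in the compact set
$$\{\zeta:\|\zeta\|\le214,\ \|\nabla\phi(\zeta)\|\le\max(\|y\|,\|\psi(-1)\|)\}$$
and exists on $[0,1]$.

Its endpoint $\Psi(y)$ is continuous in $y$ and satisfies $\nabla\phi(\Psi(y))=y$. By the inverse function theorem, $\Psi$ is differentiable with $\|\mathrm D\Psi\|\le1$. Its domain is convex, so it is $1$-Lipschitz.

The set of $t$ with $\Psi(\psi(t))=z_t$ contains $-1$ and is closed. It is also open in $[-1,1]$, because $\nabla\phi$ is injective near each $z_t$. It therefore contains $1$, and
$$2\eta\|w\|=\|z_1-z_{-1}\|\le\|\psi(1)-\psi(-1)\|=2\eta\|r\| .$$
This is a contradiction. ∎

**Proposition 3.3 (Decrease in a position step).** Suppose that
$$\|z\|\le200,\quad\|w\|\le4,\quad P\le1,\quad\|\nabla\phi(z)\|>\tfrac12,\quad\|c\|^2\le\Delta/1000 .$$
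Then $P(z+d,w)\le P(z,w)-\Delta/200$.

*Proof.* We have $\|c\|<0.004$, so (3.4) gives $0.39\le\|w\|\le\sqrt8$.

Put $\alpha=-q(d)$. We claim that $\alpha\ge\Delta/100$. Suppose otherwise. Since $\|B\|\le L/\eta+4L^2\le8L^2$, Lemma A.1 provides a vector $e$ with
$$\|e\|\le2\Delta,\qquad\langle e,Be\rangle\le8\alpha,\qquad\|r+Be\|\le\frac{4L\sqrt\alpha}{2k+1}+\frac{6\alpha}\Delta\le0.16 .$$
Let $h=4Se$, so that $r+Be=r+We+Sh$. By (3.5) and (3.3),
$$\|h\|^2=4\langle e,(B-W)e\rangle\le32\alpha+4\Delta^2/\eta^2<0.01 .$$
In particular, $0.29\le\|w+h\|\le4$.

Expanding $\nabla\phi$ at $z_+$ and $z_-$ gives
$$\|r(z+e,w+h)-(r+We+Sh)\|\le\frac M{2\eta}\big(\|e\|^2+\eta^2\|h\|^2\big)\le\frac{4M\Delta^2}\eta+16M\eta\alpha\le0.002 .$$
Hence $\|r(z+e,w+h)\|\le0.162<\|w+h\|$. On the other hand, (3.4) at $(z+e,w)$ gives
$$\|\nabla\phi(z+e)\|\le\|c\|+\|Se\|+\tfrac M2\|e\|^2+\tfrac54\sqrt8<4 .$$
This contradicts Proposition 3.2 and proves the claim.

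Taylor's theorem in $z$ now yields
$$E(z+d,w)\le E+\langle r,d\rangle+\tfrac12\langle d,Wd\rangle+\frac{M\Delta^3}{6\eta},$$
$$\|c(z+d,w)\|^2\le\big(\|Sd\|+\|c\|+\tfrac M2\Delta^2\big)^2\le2\|Sd\|^2+4\|c\|^2+M^2\Delta^4 .$$
Adding these and using (3.3),
$$\begin{aligned}P(z+d,w)-P(z,w)&\le q(d)+3\|c\|^2+\frac{M\Delta^3}{6\eta}+M^2\Delta^4\\&\le\Delta\Big(-\frac1{100}+\frac3{1000}+\frac1{15000}+10^{-6}\Big)\le-\frac\Delta{200}.\qquad∎\end{aligned}$$

**Theorem 3.4 (Cost of halving the gradient).** Assume (3.1) and (3.2), and let
$$T_0=\sqrt{M\min\{L,\sqrt M\}}\le M^{3/4}.$$
Algorithm 1 returns $z$ with $\|z\|\le200$ and $\|\nabla\phi(z)\|\le1/2$. It uses $O(T_0)$ gradients and $O(L\sqrt{T_0})$ Hessian-vector products.

*Proof.* Initially $P=\|\nabla\phi(0)\|^2\le1$. We claim that after $j$ position steps and any number of direction steps,
$$\|w\|\le4,\qquad P\le1-j\Delta/200,\qquad\|z\|\le j\Delta\le200 .$$
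Direction steps preserve these bounds by Proposition 3.1. A position step preserves the first two by Proposition 3.3, and it leaves $\|z\|\le201$. Thus $P\ge0$ at the new point by (3.4), which forces $j\Delta\le200$ for the new value of $j$.

Every iteration lowers $P$ by at least $\Delta/3200$, and $1/\Delta=100T_0$. So there are $O(T_0)$ iterations. They use $O(T_0(k+1))=O(T_0+L\sqrt{T_0})$ products. Finally, $T_0\le\sqrt{ML}\le L^2$ gives $T_0\le L\sqrt{T_0}$. ∎

## 4. Convergence on manifolds

We apply Algorithm 1 to a pullback of $f$, after subtracting a linear function. The subtraction brings the target close enough for the pullback to remain nondegenerate.

> **Algorithm 2 (Riemannian secant Hamiltonian method).** At $p=p_t$, let $\gamma=\|\operatorname{grad}f(p)\|$, and stop if $\gamma=0$. Set
> $$\theta=\frac{10^{-6}}{1+K\gamma^2/\mu^2},\qquad s=\frac{2\theta\gamma}\mu,\qquad\rho=220s,$$
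> $$\phi(z)=\frac{f(R_p(sz))-(1-\theta)\langle\operatorname{grad}f(p),sz\rangle}{s\theta\gamma},$$
> $$M=1+8\theta L_2\gamma/\mu^2+\kappa K\rho^2,\qquad L=\max\{4\kappa,M^{1/3}\}.$$
> Run Algorithm 1 on $\phi$ to obtain $z$, and set $p_{t+1}=R_p(sz)$.

**Proposition 4.1 (One outer step).** Suppose that Assumptions 1–3 hold and $0<\gamma\le G$. Then $\phi$ satisfies (3.1) and (3.2), and
$$\|\operatorname{grad}f(p_{t+1})\|\le(1-\theta/3)\gamma,\qquad\operatorname{dist}(p_t,p_{t+1})\le441\,\theta\gamma/\mu .$$

*Proof.* The choice of $\theta$ gives
$$K\rho^2\le\theta/5,\qquad K\rho\gamma\le\mu/2000.\tag{4.1}$$
We work on $\|\xi\|<\rho$, where $\|\Gamma_\xi\|\le K\rho$. Put $\hat f=f\circ R_p$ and $\lambda=e^{\theta/10}$.

A parallel field along $t\mapsto t\xi$ solves $\dot v=-\Gamma_{t\xi}(\xi,v)$, so $\|\dot v\|\le Kt\|\xi\|^2\|v\|$ in coordinates. Its Riemannian norm is constant. The singular values of $\mathrm DR_p(\xi)$ therefore lie in $[1/\lambda,\lambda]$. In particular,
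$$\|\nabla\hat f\|\le\lambda(\gamma+\lambda L_1\rho)\le2(\gamma+L_1\rho).$$

Let $H_\xi=\mathrm DR_p(\xi)^*\circ\operatorname{Hess}f(R_p(\xi))\circ\mathrm DR_p(\xi)$, viewed as a bilinear form. The coordinate formula for the Hessian reads
$$\nabla^2\hat f(\xi)[v,v']=H_\xi[v,v']+\langle\nabla\hat f(\xi),\Gamma_\xi(v,v')\rangle.\tag{4.2}$$
With (4.1), this gives $\|\nabla^2\hat f\|\le2L_1$.

The derivative of $H_\xi$ is the covariant derivative plus two terms of the form $H_\xi[\Gamma_\xi(\cdot,\cdot),\cdot]$. Its norm is at most $\lambda^3L_2+2\lambda^2K\rho L_1$. The last term of (4.2) has Lipschitz constant at most $2K\rho L_1+2K(\gamma+L_1\rho)$. So $\nabla^2\hat f$ has Lipschitz constant at most
$$2L_2+7K\rho L_1+2K\gamma .$$
Since $\|\nabla\phi(0)\|=1$ and $\nabla^2\phi(z)=(2/\mu)\nabla^2\hat f(sz)$, condition (3.1) follows.

If $\|\nabla\phi(z)\|<6$, then $\|\nabla\hat f(sz)\|\le(1+5\theta)\gamma$. Assumption 2 thus applies at $R_p(sz)$, and (4.2) gives
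$$\sigma_{\min}(\nabla^2\hat f(sz))\ge\mu/\lambda^2-2K\rho\gamma\ge\mu/2 .$$
This is (3.2).

The output satisfies $\|\nabla\hat f(sz)\|\le(1-\theta/2)\gamma$, and $\lambda(1-\theta/2)\le1-\theta/3$. The distance moved is at most $\lambda\rho$. ∎

**Theorem 4.2 (Main result).** Suppose that Assumptions 1–3 hold and $0<\varepsilon\le G/2$. Put
$$Q=\frac{KG^2}{\mu^2},\qquad T=(1+Q)^{1/4}\big(N+\kappa\min\{1,Q\}\big)^{3/4}+1+Q .$$
Algorithm 2 reaches $\|\operatorname{grad}f(p_t)\|\le\varepsilon$ after evaluating the gradient at
$$O\big(T+\log(G/\varepsilon)\big)$$
points. It uses
$$O\Big(T+\kappa\sqrt{(1+Q)T}+\kappa\log(G/\varepsilon)\Big)$$
Hessian-vector products, all at those points. The iterates converge to a stationary point $p^*$, and
$$\operatorname{dist}(p_t,p^*)\le1400\,\|\operatorname{grad}f(p_t)\|/\mu .$$

*Proof.* Group the outer steps by the index $j\ge0$ for which $2^{-j-1}G<\gamma\le2^{-j}G$. Only $O(\log(G/\varepsilon))$ groups occur before the target is reached. Write
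$$Q_j=4^{-j}Q,\qquad J_j=1+Q_j,\qquad N_j=2^{-j}N+\kappa\min\{1,Q_j\}.$$
In group $j$ we have $\theta\asymp1/J_j$, so by Proposition 4.1 the group has $O(J_j)$ steps. Also $K\rho^2=O(\theta\min\{1,Q_j\})$, so $M=O(1+N_j/J_j)$.

By Theorem 3.4, one step costs $O(M^{3/4})$ gradients and $O(\kappa M^{3/8}+M^{3/4})$ products. By (4.2), each product for $\phi$ takes one product for $f$. Group $j$ therefore costs
$$O\big(J_j+J_j^{1/4}N_j^{3/4}\big)$$
gradients. Its number of products is bounded by the same quantity plus
$$O\big(\kappa J_j+\kappa J_j^{5/8}N_j^{3/8}\big).$$

For $a\in\{3/8,3/4\}$, both $J_j^{1-a}2^{-aj}$ and $J_j^{1-a}\min\{1,Q_j\}^a$ decay geometrically in $j$. Hence $\sum_jJ_j^{1-a}N_j^a=O(J_0^{1-a}N_0^a)$. Moreover $\sum_jJ_j=O(Q+\log(G/\varepsilon))$. Both counts follow.

By Proposition 4.1, the length of an outer step is at most $1400/\mu$ times the decrease in the gradient norm. Summing and using completeness proves the last assertion. ∎

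The proof uses the assumptions only within distance $O(G/\mu)$ of $p_0$. On a curved manifold, $T=o(N)$ whenever $1+Q+\kappa\min\{1,Q\}=o(N)$.

**Corollary 4.3 (Flat manifolds).** Let $\mathcal M$ be flat, let Assumptions 1 and 2 hold, and let $0<\varepsilon\le G/2$. Then Algorithm 2 uses $O(N^{3/4}+\log(G/\varepsilon))$ gradients, and its number of Hessian-vector products is bounded by (1.4). If full Hessians are available and $L_2>0$, then
$$O\Big(1+N^{3/4}+\log\log\big(3+\mu^2/(L_2\varepsilon)\big)\Big)$$
gradient and Hessian evaluations suffice.

*Proof.* Take $K=0$ in Theorem 4.2. For the last claim, run Algorithm 2 until the gradient norm is at most $\mu^2/L_2=G/N$. This visits $O(1+N^{3/4})$ points. Then take Newton steps. By Taylor's theorem they satisfy
$$\|\operatorname{grad}f(p^+)\|\le\frac{L_2}{2\mu^2}\|\operatorname{grad}f(p)\|^2,$$
which gives the double logarithm. ∎

### 4.1. Problem classes

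Section 3.2 of [9] bounds $\sigma_{\min}(\operatorname{Hess}f)$ from below for three kinds of objectives: strongly convex-concave, geodesically linear in one variable, and sufficiently bilinear. The last two require an invertible cross derivative. Theorem 4.2 applies to all three, with $\mu^2$ equal to the PL constant found there. When the hypotheses of the last two classes hold globally, Corollary 4.3 applies as well, for the following reason.

**Proposition 4.4.** Suppose that $\|\operatorname{Hess}f\|\le L_1$ on $\mathcal M$, and that the cross derivative $\operatorname{grad}^2_{xy}f$ is everywhere invertible with uniformly bounded inverse. Then $\mathcal M$ is flat.

*Proof.* Fix $x$. The differential of $y\mapsto\operatorname{grad}_xf(x,y)\in T_x\mathcal M_x$ has a uniformly bounded inverse. Since $\mathcal M_y$ is complete, every segment starting in the image lifts. The map is therefore onto.

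Let $\Pi$ be parallel transport around a loop of length $\ell$ based at $x$. The Hessian bound gives $\|\Pi v-v\|\le L_1\ell$ for $v=\operatorname{grad}_xf(x,y)$, and hence for every $v\in T_x\mathcal M_x$. By linearity, $\Pi=\mathrm{id}$. So $\mathcal M_x$ is flat, and the same argument applies to $\mathcal M_y$. ∎

## 5. A lower bound under the PL condition alone

We now show that Assumption 2 cannot be replaced by (1.2). Lower bounds for general systems do not imply this, because our hard instance must be a gradient field. Like the count of points in Corollary 4.3, the statement places no restriction on $\kappa$.

**Theorem 5.1.** For every $\epsilon\in(0,1)$ there are arbitrarily large $N$ with the following property. Consider any deterministic method that may query all derivatives of $f$ at points of its choice. There is a smooth $f$ on a Euclidean space such that:

- $\nabla^2f$ is $L_2$-Lipschitz, (1.2) holds everywhere, and $L_2\|\nabla f(0)\|/\mu^2\le N$;
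- $\|\nabla f\|\ge\frac34\|\nabla f(0)\|>0$ at each of the first $N^{1-\epsilon}$ queries.

*Proof.* We build a chain of variables at many scales and switch off the fine parts that are not in use. Throughout, $C$ denotes absolute constants independent of the constant $C_0$ introduced below.

*Step 1: construction.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Define
$$\langle s\rangle=\chi(s)+(1-\chi(s))|s|,\qquad U(s,y)=sy|y|\big(1-\chi(y/\langle s\rangle)\big),\qquad\tau(y)=\int_0^y\chi(t/2)\,dt .$$
The function $U$ is smooth and vanishes for $|y|\le1$. Outside a compact set it is homogeneous of degree three. Hence $\|\mathrm D^iU\|\le C\|(s,y)\|^{3-i}$ for $0\le i\le3$.

For $|s|\le1$ we have $U=s\,u(y)$, where $u(y)=y|y|(1-\chi(y))$. Both $u$ and $\tau$ are nondecreasing, and
$$|\tau|\le4,\qquad u'+\tau'\ge1,\qquad u'(y)=2|y|\ \text{ for }|y|\ge2.\tag{5.1}$$

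Fix an integer $b\ge2$ and a large absolute constant $C_0$, and let $R_v=(C_0b)^{v/2}$. We define $F_v(s,x)$ and $\omega_v(x)$ for $x\in\mathbb R^{n_v}$, together with
$$Z_v(s,x,y)=F_v(s,x)+s\chi(s)\,\omega_v(x)\,\tau(y).$$
Start with $n_0=0$, $F_0=0$ and $\omega_0=1$. For $v\ge1$, write $x=(x^1,y_1,\dots,x^b,y_b)$ with $x^j\in\mathbb R^{n_{v-1}}$ and $y_j\in\mathbb R$. Set
$$\chi_j=\chi(y_j/R_v),\qquad\pi_j=\chi_j\prod_{i<j}(1-\chi_i),\qquad\omega_v=\prod_{j=1}^b(1-\chi_j),$$
$$F_v(s,x)=\sum_{j=1}^b\Big[U(s,y_j)\,\chi\Big(\frac{y_j}{2R_v}\Big)\chi\Big(\frac s{R_v}\Big)+\pi_jZ_{v-1}(s,x^j,y_j)\Big].$$
Note that $n_v\ge b^v$.

The weights $\pi_1,\dots,\pi_b,\omega_v$ are nonnegative, sum to one, and are affine in each $\chi_j$. A derivative in $\chi_j$ is thus a difference of two such probability vectors. So each partial derivative of order $i\le3$ of the weight vector in $(y_1,\dots,y_b)$ has $\ell^1$ norm at most $CR_v^{-i}$. Along a unit-speed line, the $i$-th derivative therefore has $\ell^1$ norm at most
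$$C(\sqrt b/R_v)^i=C\big(\sqrt{C_0}\,R_{v-1}\big)^{-i}.\tag{5.2}$$

*Step 2: smoothness.* We claim that
$$\|\mathrm D^iZ_v\|\le\beta_vR_v^{3-i}\quad(0\le i\le3),\qquad\beta_v\le Cb\,2^v.\tag{5.3}$$
This is clear for $v=0$. For the induction step, Leibniz's rule and (5.2) bound the $i$-th derivative of $\sum_j\pi_jZ_{v-1}$ by
$$(1+C/\sqrt{C_0})\,\beta_{v-1}R_{v-1}^{3-i}.$$
The other terms of $Z_v$ contribute at most $CbR_v^{3-i}$. For large $C_0$ we may take $\beta_v=2\beta_{v-1}+Cb$, which proves (5.3).

*Step 3: slope.* For $|s|\le1$ we have $F_v=s\varphi_v(x)$ and $Z_v=s\zeta_v(x,y)$, where $\zeta_v=\varphi_v+\omega_v\tau$. Since $|\zeta_v|\le16bR_v^2+\sup|\zeta_{v-1}|+4$, induction gives
$$|\zeta_v|\le21bR_v^2=21R_{v+1}^2/C_0.\tag{5.4}$$

We claim that $\|\nabla\varphi_v(x)\|\ge1$ whenever $\omega_v(x)<1$. This is vacuous for $v=0$. For $v\ge1$, let $j$ be the first index with $\chi_j>0$, so that $|y_j|<2R_v$.

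If $|y_j|\ge R_v$, then (5.1), (5.4) and the bound on the partial derivatives of the weights give
$$\partial_{y_j}\varphi_v\ge2R_v-CR_v/C_0\ge1 .$$
If $|y_j|<R_v$, then as a function of $(x^j,y_j)$ alone, $\varphi_v$ locally equals a constant plus
$$u(y_j)+\varphi_{v-1}(x^j)+\omega_{v-1}(x^j)\tau(y_j).$$
The gradient of this function has norm at least one. This follows by induction if $\omega_{v-1}(x^j)<1$, and from (5.1) otherwise.

*Step 4: the objective and the PL condition.* Fix $V\ge1$, put $R=R_{V+1}$, and let
$$Y(s,x,y)=U(s,y)+\chi(y/R)Z_V(s,x,y).$$
By (5.3), there is $1\le\beta\le Cb2^V$ such that $\|\mathrm D^3Y\|\le\beta$ everywhere and, for $0\le i\le3$,
$$\|\mathrm D^iY\|\le\beta m^{3-i}\quad\text{whenever }m\ge R,\ |s|\le m,\ |y|\le2m.\tag{5.5}$$
For $|s|\le1$ we have $Y=s\varphi(x,y)$. The two cases of Step 3, applied with $|y|\ge R$ and $|y|<R$, show that $\|\nabla\varphi\|\ge1$ everywhere. Also $\|\nabla^2\varphi\|\le\beta$ and $\varphi(0)=0$.

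Define
$$f(s,x,y)=4\beta\big(R^2s+s^3/3\big)-Y(s,x,y).$$
Then we may take $L_2=9\beta$, and $\|\nabla f(0)\|=4\beta R^2$. Write $m=\max\{R,|s|\}$, and let $\nabla'$ be the gradient in $(x,y)$.

Suppose first that $|y|\le2m$. Both $Y$ and $Y_{ss}$ vanish at $s=0$, so (5.5) gives
$$f_s\ge3\beta m^2,\qquad\|\nabla'f\|\le\beta m|s|,\qquad\|\nabla'f_s\|\le\beta m,\qquad|f_{ss}|\ge7\beta|s|.\tag{5.6}$$
In particular $\|\nabla f\|\le2f_s$.

- If $|s|\ge1$, the $s$-component of $\nabla^2f\,\nabla f$ has absolute value at least $7\beta|s|f_s-\beta^2m^2|s|\ge f_s$.
- If $|s|<1$, its $(x,y)$-component is $-(f_sI-s^2\nabla^2\varphi)\nabla\varphi$. This has norm at least $f_s-\beta\ge f_s/2$.

Suppose next that $|y|>2m$. Then locally $f=4\beta(R^2s+s^3/3)-sy|y|$.

- If $y<0$, then $|f_y|\le f_s$. The $y$-component of $\nabla^2f\,\nabla f$ is $2y(f_s+2s^2)$, whose absolute value is at least $f_s$.
- If $y>0$, put $D=4\beta s^2+y^2$. The Hessian in $(s,y)$ has determinant $-4D$ and norm at most $2\sqrt{(4\beta+1)D}$. Its singular values are therefore at least $2y/\sqrt{4\beta+1}\ge\beta^{-1/2}$.

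Thus (1.2) holds everywhere with $\mu=1/(4\sqrt\beta)$. For a constant $C_b$ depending only on $b$,
$$L_2\|\nabla f(0)\|/\mu^2=576\beta^3R^2\le C_b(8C_0b)^V=:N.\tag{5.7}$$

*Step 5: the resisting oracle.* List the $n=n_V+1$ coordinates of $(x,y)$ in their written order. While a coordinate lies in $(-1,1)$, the function $f$ depends on it only through its factor $\tau$.

Except for the first coordinate, that factor is multiplied by $1-\chi(y'/R_v)$ for some $v$, where $y'$ is the preceding coordinate. This multiplier comes from $\omega$ if the coordinate follows its own nonempty block. Otherwise it comes from the innermost enclosing weight $\pi_j$ with $j\ge2$. Consequently, near a point where coordinates $i,\dots,n$ vanish, $f$ does not depend on coordinates $i+1,\dots,n$.

Present the method with the function
$$(s,\xi)\mapsto f(s,\langle e_1,\xi\rangle,\dots,\langle e_n,\xi\rangle),\qquad\xi\in\mathbb R^{2n}.$$
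After query $i$, choose the unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to the $\xi$-parts of the first $i$ queries. The answer to query $i$ depends only on $e_1,\dots,e_i$, so all answers are consistent with the final function. That function has the same constants as $f$.

All of the first $n\ge b^V$ queries have $y=0$. By (5.6), the gradient norm there is at least $3\beta R^2=\frac34\|\nabla f(0)\|$. Finally, choose $b$ so large that $b>(8C_0b)^{1-\epsilon}$. By (5.7), $b^V\ge N^{1-\epsilon}$ for all large $V$. ∎

## 6. Concluding remarks

Under the PL condition alone, no deterministic method can lower the exponent of $N$ in the bound of Han et al. uniformly in $\kappa$. Under the invertibility hypothesis from which they derive that condition, the exponent drops to $3/4$, and the coefficient of the logarithm drops from $\kappa^2+N$ to $\kappa$.

We have not shown that $3/4$ is optimal, and we do not know whether the curvature terms in Theorem 4.2 are necessary. The algorithms use the constants $\mu,L_1,L_2,K$. Their numerical parameters were chosen to keep the proofs short and are far too conservative for computation.

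## Appendix A. A lemma on Krylov subspaces

**Lemma A.1.** Let $B$ be symmetric with $\|B\|\le\Lambda$, where $\Lambda>0$, and let $k\ge1$. Let $d$ minimize $q(d)=\langle r,d\rangle+\frac12\langle d,Bd\rangle$ over the ball of radius $\Delta$ in $\mathcal K=\operatorname{span}\{r,\dots,B^kr\}$, and put $\alpha=-q(d)$. Then some vector $e$ satisfies
$$\|e\|\le2\Delta,\qquad\langle e,Be\rangle\le8\alpha,\qquad\|r+Be\|\le\frac{\sqrt{2\alpha\Lambda}}{2k+1}+\frac{6\alpha}\Delta .$$

*Proof.* If $r=0$, take $e=0$. Otherwise let $\widetilde B$ be the compression of $B$ to $\mathcal K$. The optimality conditions for the trust-region problem [6, 13] give $\nu\ge0$ such that
$$A:=\widetilde B+\nu I\succeq0,\qquad Ad=-r,\qquad\nu(\Delta-\|d\|)=0 .$$
Substituting into $q$ gives
$$2\alpha=\langle d,Ad\rangle+\nu\Delta^2.\tag{A.1}$$

We use a classical Chebyshev-type polynomial (compare [14]), defined by
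$$p\big((\Lambda+\nu)\sin^2\vartheta\big)=\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}.$$
It has degree $k$ and $p(0)=1$. On $[0,\Lambda+\nu]$ it satisfies $|p(t)|\le1$ and $t\,p(t)^2\le(\Lambda+\nu)/(2k+1)^2$.

Let $e=(I-p(A))d$. Then $\|e\|\le2\Delta$, and
$$\langle e,Be\rangle\le\langle e,Ae\rangle\le4\langle d,Ad\rangle\le8\alpha .$$
Since $1-p(t)$ is divisible by $t$ and $Ad=-r$, we have $e\in\operatorname{span}\{r,\dots,B^{k-1}r\}$. Hence $Be=\widetilde Be$, and
$$r+Be=-Ap(A)d-\nu e .$$
By (A.1), the norm of this vector is at most
$$\frac{\sqrt{2\alpha(\Lambda+\nu)}}{2k+1}+2\nu\Delta .$$
The bound $\nu\le2\alpha/\Delta^2$, also from (A.1), completes the proof. ∎
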